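# EXPONENTIAL LOWER BOUNDS IN POLYHEDRAL VECTOR FRACTIONAL PROGRAMMING VIA SET SEPARATION

Claude

*Autonomous unpublished manuscript*

We exhibit a convex attainable set in $R^N$ which no vector fractional program with polyhedral data and affine denominators can reproduce, even roughly, with size below $2^{N^{\Omega(1)}}$. The coefficients may be arbitrary reals. Section 1 constructs a signed average over cliques and colourings. Section 2 derives a lower bound on nonnegative rank that is independent of the separating margin, and extends it to sequences of inequalities. Section 3 treats fractional programs. It also gives exponential lower bounds, for the clique–colouring problem, on monotone linear programming circuits and on Lovász–Schrijver refutations without semidefinite cuts.

## 0. INTRODUCTION

Tran Quoc Chien [3] obtains the Fenchel–Lagrange dual of a vector fractional program by separating a finite family of convex sets, and proposes it for numerical use. This raises the question of how large such a family must be in order to describe a prescribed attainable set. With constant denominators this is the problem of extended formulations, which Yannakakis [20] reduced to nonnegative rank. With variable denominators, each objective enters the duality gap with a weight equal to its multiplier times its denominator. These weights can differ by arbitrarily large factors, so one needs a rank bound that survives when the separating margin tends to zero.

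The lower bounds for approximate formulations in [1, 2, 10], and the recent semidefinite ones in [9, 15], assume a margin that is not too small. A superpolynomial bound without this assumption, for an explicit monotone problem, was asked for by Oliveira and Pudlák [14] in terms of monotone linear programs and by Hrubeš [8] in terms of nonnegative rank. To my knowledge none was known.

We prove such a bound. Let $2^{18}\le q<k$, $\nu\ge(2k)^{85}$ and $\delta=10^{-8}$. For a $k$-clique $K$ and a $q$-colouring $c$ of $\nu$ vertices, let $W(K,c)$ count the monochromatic edges of $K$. Then

$$\operatorname{rank}_+(W-\varepsilon)\ge \nu^{\delta q}\qquad\text{for every }0<\varepsilon\le1 .$$

Consequently the least size of a polyhedral fractional program separating colourings from cliques is $\nu^{\Theta(q)}$ (Theorem 3.3). The bound $\nu^{\delta q}$ also holds for circuits of finite-valued monotone linear programs (Theorem 3.6), and for Lovász–Schrijver refutations of the clique–colouring inequalities in which derived inequalities may be reused (Theorem 3.8). The closest earlier results on refutations concern cutting planes [18], a restricted class of lift-and-project cuts [4], and tree-like Lovász–Schrijver refutations [17].

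Several tools are adapted from earlier work. Dense sets and signed averages come from [2, 7, 10]. Proposition 1.9 is a quantitative form of the rank method of Razborov [19] and of Pitassi and Robere [16]. Lemma 2.1 is in the spirit of Forster's rescaling [5], and Lemma 2.5 follows [6, 13]. The main new step is Theorem 2.2, where the unbounded parts of a factorization are controlled by rank and the bounded parts by positivity.

## 1. SIGNED AVERAGES

**1.1. Basic assumptions.** Throughout, $q,k,\nu,\delta,W$ are as above and $N=\binom\nu2$. Let $n$ and $d$ be the largest powers of two with $n^{85}\le\nu$ and $d\le q$. Put $g=\lfloor d/80000\rfloor$. Then

$$2^{18}\le d<k<n,\qquad \nu<n^{170},\qquad g\ge3,\qquad n^g\ge\nu^{\delta q}.$$

**1.2. Notations.** On a finite set, $E$ is the uniform mean and $\mu$ the uniform measure. Functions on a product $X\times Y$ are regarded as matrices and multiplied entrywise. We write $(a\otimes b)(x,y)=a(x)b(y)$, and call this a *nonnegative term* if $a,b\ge0$. The least number of nonnegative terms with sum $M$ is $\operatorname{rank}_+M$. A *rectangle* is a set $X'\times Y'$.

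**1.3. Definition.** We single out some cliques and colourings. Identify $d$ of the colours with $\Gamma=\mathbb F_2^{\log_2d}$, and put $L=56\log_2n$. Fix a linear map $H:\mathbb F_2^L\to\Gamma$ such that $H^Tt$ has at least $14\log_2n$ nonzero coordinates for every $t\ne0$. Such a map exists, because a random one fails for a given $t$ with probability at most $e^{-L/8}<1/n$. It is necessarily onto.

Put $V=[n^{28}]\times\{0,1\}^L$, so that $|V|=n^{84}$, and identify $[k]\times V$ with a subset of the $\nu$ vertices. An element $x$ of $X=V^k$ stands for the clique $\{(i,x_i):i\le k\}$.

Let $Y$ consist of all arrays of bits $y_{i,\xi,l,s}$ with $i\in[k]$, $\xi\in[n^{28}]$, $l\in[L]$, $s\in\{0,1\}$. The array $y$ gives the vertex $(i,\xi,\sigma)$ the *word* $(y_{i,\xi,l,\sigma_l})_{l\le L}$. The colour of the vertex is the image of its word under $H$. All remaining vertices receive a fixed colour.

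Let $z=z(x,y)\in\Gamma^k$ list the colours of the clique $x$. For fixed $x$ and uniform $y$, it is uniform.

A *collision term* is a matrix $(a\otimes b)\,1[z_i=z_{i'}]$, where $i\ne i'$ and $a,b$ are arbitrary real functions. A rectangle is *colliding* if $z_i=z_{i'}$ throughout it for some fixed $i\ne i'$. A rank-one matrix supported in a colliding rectangle is a collision term.

**1.4. Definition.** For $t\in\Gamma^k$ let $\chi_t(z)=(-1)^{\sum_i\langle t_i,z_i\rangle}$, and let $|t|$ count the nonzero $t_i$. At most $n^{2s}$ vectors have $|t|=s$. For $|t|\le d$ let $\hat D(t)$ be the mean of $\chi_t$ over the injective maps from $\{i:t_i\ne0\}$ to $\Gamma$. Put

$$D=\sum_{|t|\le d}\hat D(t)\chi_t,\qquad \tilde E M=E_{x,y}\big[D(z(x,y))\,M(x,y)\big].$$

Then $|\hat D(t)|\le1$ and $|D|\le\binom kd d^d\le n^{2d}$.

A restriction of a uniform injective map is again uniform and injective. Hence, if $F$ depends only on $z_I$ and $|I|\le d$,

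$$E[DF]=\text{the mean of }F\text{ over injective }z_I. \tag{1}$$

In particular $\tilde E(a\otimes1)=Ea$.

**1.5. Definition.** A *stem* is an element $\alpha\in V^I$, where $I\subset[k]$. Its *length* is $|I|$. For $\gamma\in\Gamma^I$ let $Y_{\alpha\gamma}$ be the set of those $y$ which give the vertices of $\alpha$ the colours $\gamma$. The number of pairs $(\alpha,\gamma)$ of length at most $h$ is at most $(1+k|V|d)^h\le n^{87h}$.

Suppose each $x\in X_0\subset X$ is assigned a set $I(x)$ of at most $h$ indices. The rectangles

$$\{x\in X_0: I(x)=I,\ x_I=\alpha\}\times Y_{\alpha\gamma}$$

form the *induced partition* of $X_0\times Y$. Those with noninjective $\gamma$ are colliding.

A nonempty set $X'\subset\{x:x_I=\alpha\}$ is *dense with stem* $\alpha$ if, for every $S$ disjoint from $I$, no value of $x_S$ occurs in more than a fraction $n^{-78|S|}$ of $X'$.

**1.6. Lemma.** Every $X_0\subset X$ with $\mu(X_0)\ge n^{-6h}$ contains a dense set of measure at least $n^{-84h}$ whose stem has length at most $h$.

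Proof. Choose a stem maximizing $n^{78|I|}\mu(X')$, where $X'=X_0\cap\{x_I=\alpha\}$. By maximality $X'$ is dense. The maximum lies between $n^{-6h}$ and $n^{-6|I|}$, which gives both estimates. ∎

**1.7. Lemma.** Let $X'$ be dense with stem $\alpha\in V^I$, where $|I|\le d/2$. Let $b:Y\to[0,1]$ vanish outside $Y_{\alpha\gamma}$ and satisfy $Eb\ge n^{-4d}$. Write

$$\tilde E(1_{X'}\otimes b)=\theta\,\mu(X')\,Eb .$$

Then $\theta\ge-n^{-d}$. Moreover, $\theta\ge1/4$ if $\gamma$ is injective, and $\theta\le2$ if $I=\emptyset$.

Proof. Let $t$ have nonempty support $S$ disjoint from $I$, and put $F_t(y)=E_{x\in X'}\chi_t(z(x,y))$. This is a combination of characters of $Y$, one for each value of $x_S$, with coefficients in $[0,n^{-78|S|}]$.

A product of characters has mean $0$ or $1$. So for the even exponent $p=4n^2$, the norm $\|F_t\|_p=(E|F_t|^p)^{1/p}$ does not decrease when all the coefficients are raised to $n^{-78|S|}$. The resulting function is $n^{6|S|}$ times a product of $|S|$ independent factors. Each factor is a mean, over $\sigma$, of averages of $n^{28}$ independent uniform signs. By Khintchine's inequality its $p$-norm is at most $\sqrt p\,n^{-14}$. Thus $\|F_t\|_p\le n^{-6|t|}$, and Hölder's inequality gives

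$$|E[bF_t]|\le(Eb)^{1-1/p}\,n^{-6|t|}\le2n^{-6|t|}\,Eb. \tag{2}$$

Fix $z_I=\gamma$ in $D$ and expand in the other coordinates: $D(\gamma,\cdot)=\sum_tD_\gamma(t)\chi_t$. With $F_0=1$ we have

$$\theta\,Eb=\sum_tD_\gamma(t)E[bF_t],\qquad D_\gamma(t)=d^{|I|}E\big[D\,1[z_I=\gamma]\,\chi_t\big].$$

Put $\pi=D_\gamma(0)$. By (1), $\pi=0$ for noninjective $\gamma$, $\pi\ge1$ for injective $\gamma$, and $\pi=1$ for $I=\emptyset$. Also by (1), $|D_\gamma(t)|\le\pi$ when $|t|\le d/2$. For every $t$, the bound $|\hat D|\le1$ gives $|D_\gamma(t)|\le d^{|I|}\le n^{d/2}$. Therefore (2) yields

$$|\theta-\pi|\le\pi\sum_{s\ge1}2n^{-4s}+n^{d/2}\sum_{s>d/2}2n^{-4s}\le\frac\pi2+n^{-d}.$$

All three assertions follow. ∎

**1.8. Proposition.** For $a:X\to[0,1]$ and $b:Y\to[0,1]$,

$$-3n^{-d}\le\tilde E(a\otimes b)\le2\min(Ea,Eb)+4n^{-d}.$$

Proof. For the lower bound we may assume, by linearity in $a$, that $a=1_{X_0}$. Apply Lemma 1.6 repeatedly. It splits $X_0$ into dense sets with stems of length at most $d/2$ and a remainder of measure below $n^{-3d}$. The remainder contributes at least $-n^{-d}$.

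For each dense part $X'$ with stem $\alpha$, write $b=\sum_\gamma b\,1_{Y_{\alpha\gamma}}$. The summands of mean below $n^{-4d}$ contribute together at least $-\mu(X')n^{d/2}n^{-4d}n^{2d}\ge-\mu(X')n^{-d}$. By Lemma 1.7 the others contribute together at least $-\mu(X')n^{-d}$. Summation proves the lower bound.

Applying it to $a\otimes(1-b)$ and to $(1-a)\otimes b$, we get

$$\tilde E(a\otimes b)\le\min\big(Ea,\tilde E(1\otimes b)\big)+3n^{-d}.$$

If $Eb\ge n^{-4d}$, then $\tilde E(1\otimes b)\le2Eb$ by Lemma 1.7 with $X'=X$. Otherwise $\tilde E(1\otimes b)\le n^{-2d}$. ∎

The next estimate involves the magnitude of a sum, but not the magnitudes of its summands.

**1.9. Proposition.** If $M$ is a sum of $r$ collision terms, then

$$|\tilde EM|\le\sqrt r\;n^{-d}\max|M|.$$

Proof. Let $\kappa_x(y)$ be $-1$ raised to the sum of all bits in the $k$ words of the clique $x$. Different $x$ read different sets of bits, so the functions $\kappa_x$ are orthonormal on $Y$.

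In the product $\kappa_x(y)\chi_t(z(x,y))$, the $l$-th bit of the $i$-th word cancels whenever $(H^Tt_i)_l=1$. The product is then independent of the coordinate $\sigma_l$ of $x_i$. By the choice of $H$, this matrix has at most $|X|n^{-14|t|}$ distinct rows.

By (1), the expansion of $D\cdot1[z_i=z_{i'}]$ contains no $\chi_t$ with $|t|\le d-2$. Scaling rows and columns does not raise the rank. Hence the matrix $A(x,y)=\kappa_x(y)D(z(x,y))M(x,y)$ satisfies

$$\operatorname{rank}A\le r|X|\sum_{s\ge d-1}n^{2s}n^{-14s}\le r|X|n^{-6d}.$$

Consider the square matrix $T(x,x')=E_y[A(x,y)\kappa_{x'}(y)]$. Its rank is at most that of $A$, and its trace is $|X|\,\tilde EM$. Bessel's inequality gives

$$\sum_{x,x'}T(x,x')^2\le\sum_xE_yA(x,y)^2\le|X|\,n^{4d}\max|M|^2 .$$

It remains to use $(\operatorname{tr}T)^2\le\operatorname{rank}T\cdot\sum T(x,x')^2$. ∎

## 2. ABSTRACT LOWER BOUND SCHEME

**2.1. Lemma.** Given $\eta>0$ and at most $P$ nonnegative functions $b_i$ on $Y$, there is $\psi:Y\to[0,1]$ such that $\mu\{\psi=0\}\le4\eta P^2$ and

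$$E[\psi b_i]\ge\eta\max(\psi b_i)\quad\text{for all }i.$$

Proof. As long as the remaining support of some $b_i$ is nonempty and has measure below $4\eta P$, delete that support from $Y$. Each $i$ is used at most once, so the deleted measure is at most $4\eta P^2$. Put $\psi=0$ there. Let $Y'$ be the remaining set, and discard the functions vanishing on it. If none is left, take $\psi=1_{Y'}$.

Otherwise, for $\psi:Y'\to(0,1]$ put $T_i=\max(\psi b_i)$ and

$$\Phi(\psi)=E[1_{Y'}\log_2\psi]-4\eta\sum_i\log_2T_i .$$

Let $\tau$ be the least positive value of the functions $b_i$. On the support of $b_i$ we have $\psi\le T_i/\tau$, so

$$E[1_{Y'}\log_2\psi]\le4\eta P\min\{0,\log_2(T_i/\tau)\}.$$

Averaging over the at most $P$ indices bounds the left side by $4\eta\sum_i\log_2(T_i/\tau)$. Thus $\Phi$ is bounded above.

Start with $\psi=1$ on $Y'$. If $E[\psi b_i]<\eta T_i$, halve $\psi$ on the set $\{\psi b_i>T_i/2\}$, which has measure below $2\eta$. This halves $T_i$ and raises no other maximum. Hence $\Phi$ grows by at least $2\eta$, and the process stops after finitely many steps. ∎

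**2.2. Theorem.** (Negligible Supports.) Let $h$ be an integer with $1\le h\le d/400$. Suppose that a sum of at most $n^h$ nonnegative terms $a_j\otimes b_j$ is also a sum of at most $n^h$ collision terms. Then the support $R$ of each $a_j\otimes b_j$ satisfies $\tilde E1_R\le n^{-h}$.

Proof. (i) *Column weights.* Put $P=n^{88h}$ and $\eta=n^{-180h}$. Apply Lemma 2.1 to all functions $b_j1_{Y_{\alpha\gamma}}$ with stems of length at most $h$. We obtain $\psi$ with $\mu\{\psi=0\}\le4n^{-4h}$. Write $b_j'=\psi b_j$, and define

$$\beta_j(\alpha)=\max\{b_j'(y):y\text{ colours }\alpha\text{ injectively}\},\qquad \bar\beta_j(x)=\min_{|I|\le h}\beta_j(x_I).$$

Let $I_j(x)$ attain the minimum. Put

$$\varphi(x)=\max_ja_j(x)\bar\beta_j(x),\qquad X^+=\{\varphi>0\}.$$

We claim that $\mu(X^+)<n^{-5h}$. In (ii) and (iii) we suppose the contrary.

(ii) *Row weights and a positive part.* Put $a_j'=a_j/\varphi$ on $X^+$ and $a'_j=0$ elsewhere. The matrix $C=\sum_ja_j'\otimes b_j'$ is still a sum of at most $n^h$ collision terms, and

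$$a_j'(x)\bar\beta_j(x)\le1\quad\text{for all }j,x. \tag{3}$$

For some index, say $j=1$, equality holds on a set of measure at least $n^{-6h}$. By Lemma 1.6 this set contains a dense $X'$ with $\mu(X')\ge n^{-84h}$ and with a stem $\alpha$ of length at most $h$.

Put $\beta=\beta_1(\alpha)$. On $X'$ we have $\beta\ge\bar\beta_1(x)>0$, so $a_1'\ge1_{X'}/\beta$. Choose an injective $\gamma$ such that $b_1'$ attains the value $\beta$ on $Y^*=Y_{\alpha\gamma}$. The function $b^*=b_1'1_{Y^*}/\beta$ takes values in $[0,1]$, and $Eb^*\ge\eta$ by the choice of $\psi$. By Lemma 1.7, the matrix $Z=1_{X'}\otimes b^*$ satisfies

$$\tilde EZ\ge\tfrac14n^{-264h}. \tag{4}$$

(iii) *Removal of the unbounded parts.* We have

$$a_1'\otimes b_1'-Z=(a_1'-1_{X'}/\beta)\otimes b_1'+(1_{X'}/\beta)\otimes(b_1'1_{Y\setminus Y^*}).$$

Thus $C-Z$ is a sum of at most $n^h+1$ nonnegative terms, each dominated by some $a_j'\otimes b_j'$. Cut each of them along the partition induced by the corresponding $I_j(\cdot)$. This gives at most $2P$ pieces.

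A piece with noninjective colours is a collision term. A piece with injective colours has entries at most $1$ by (3), so it equals $a\otimes b$ with $0\le a,b\le1$.

Let $M$ be the sum of $Z$ and all pieces with injective colours. Then $0\le M\le3P$. On the other hand, $M$ equals $C$ minus the other pieces, so it is a sum of at most $3P$ collision terms. From (4) and Propositions 1.8 and 1.9,

$$\tfrac14n^{-264h}-6Pn^{-d}\le\tilde EM\le(3P)^{3/2}n^{-d}.$$

This gives $n^d\le48n^{396h}$, contrary to $d\ge400h$. The claim is proved.

(iv) *Conclusion.* Split the support $R$ of $a_j\otimes b_j$ into three rectangles: the part with $x\in X^+$, the part with $x\notin X^+$ and $\psi(y)=0$, and the rest. Proposition 1.8 applies to the first two.

On the third, $\bar\beta_j(x)=0$ and $b_j'(y)>0$. Hence $y$ colours $x_{I_j(x)}$ noninjectively. The induced partition expresses the indicator of this rectangle as a sum of at most $P$ collision terms, so Proposition 1.9 applies. Altogether,

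$$\tilde E1_R\le2n^{-5h}+8n^{-4h}+8n^{-d}+n^{44h-d}\le n^{-h}.\qquad∎$$

**2.3. Corollary.** For every $0<\varepsilon\le1$,

$$\operatorname{rank}_+(W-\varepsilon)\ge n^{200g}\ge\nu^{\delta q}+3N .$$

Proof. On $X\times Y$, the matrix $W=\sum_{i<i'}1[z_i=z_{i'}]$ is a sum of fewer than $n^2$ collision terms. If the first inequality failed, $W$ would also be a sum of at most $n^{200g}$ nonnegative terms, one of them the constant $\varepsilon$. The support of that term has signed average $1$, which contradicts Theorem 2.2 with $h=200g$. The second inequality follows from 1.1, since $N<n^{340}$. ∎

We now pass from one certificate to a sequence of them.

**2.4. Definition.** A *refutation* is a sequence $\ell_1,\dots,\ell_s$ of real functions of the form $A(K)+B(c)$ on all pairs of a $k$-clique and a $q$-colouring. The last function is negative everywhere, and each $\ell_j$ obeys one of the following rules.

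(A) For some fixed edge $e$, the inequality $\ell_j(K,c)<0$ implies that $e$ lies in $K$ and is monochromatic.

(B) For some $i,i'<j$, the inequalities $\ell_i\ge0$ and $\ell_{i'}\ge0$ together imply $\ell_j\ge0$ pointwise.

(C) $\ell_j=M_j+\sum_{i<j}\big(U_{ji}(K)+V_{ji}(c)\big)\ell_i$, where $M_j,U_{ji},V_{ji}\ge0$.

Its *size* is the maximum of $s$ and the numbers $\operatorname{rank}_+M_j$.

**2.5. Lemma.** Let $\ell=A(x)+B(y)$. Suppose that every rectangle $R\subset X_0\times Y_0$ on which $\ell<0$ satisfies $\tilde E1_R\le n^{-200g}$. Then one can delete measure at most $n^{-6g}$ from each of $X_0$ and $Y_0$ so that the remaining rectangle has a partition into at most $n^{87g}$ rectangles, each of which is colliding or has $\ell\ge0$ throughout.

Proof. For each $(\alpha,\gamma)$ of length at most $g$, let $Y^-_{\alpha\gamma}$ consist of the $n^{-93g}|Y|$ points of $Y_0\cap Y_{\alpha\gamma}$ with the smallest values of $B$, or of all its points if there are fewer. (This number is an integer.) Delete all these sets from $Y_0$, leaving $Y_1$. The deleted measure is at most $n^{-6g}$.

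Let $X_1$ consist of those $x\in X_0$ for which there is a set $I(x)$ of at most $g$ indices such that $\ell(x,y)\ge0$ whenever $y\in Y_1$ colours $x_{I(x)}$ injectively. The induced partition of $X_1\times Y_1$ has the required form.

Suppose that $\mu(X_0\setminus X_1)\ge n^{-6g}$. By Lemma 1.6, $X_0\setminus X_1$ contains a dense set $X'$ of measure at least $n^{-84g}$, with a stem $\alpha$ of length at most $g$. Let $x^*$ maximize $A$ on $X'$. Since $x^*\notin X_1$, there are an injective $\gamma$ and $y^*\in Y_1\cap Y_{\alpha\gamma}$ with $\ell(x^*,y^*)<0$.

As $y^*$ was not deleted, $Y^-_{\alpha\gamma}$ has measure $n^{-93g}$, and $B\le B(y^*)$ on it. Therefore $\ell<0$ on $X'\times Y^-_{\alpha\gamma}$. By Lemma 1.7 this rectangle has signed average at least $n^{-177g}/4$, a contradiction. ∎

**2.6. Theorem.** Every refutation has size greater than $\nu^{\delta q}$.

Proof. Suppose that a refutation has size at most $n^g$, and restrict it to $X\times Y$. Starting from $X\times Y$, we apply Lemma 2.5 to $\ell_1,\ell_2,\dots$ in turn. Partitions obtained earlier are restricted to the current rectangle and keep their properties.

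We verify the hypothesis of the lemma at step $j$. Let $R$ be a nonempty subrectangle of the current rectangle on which $\ell_j<0$.

Under rule (A), $R$ is colliding, so $1_R$ is a collision term.

Under rule (B), intersect $R$ with the partitions belonging to $\ell_i$ and $\ell_{i'}$. Every nonempty part is colliding. Hence $1_R$ is a sum of at most $n^{174g}$ collision terms.

Under rule (C), we use the identity

$$1_R(-\ell_j)+1_RM_j+\sum_{i<j}(U_{ji}+V_{ji})\,1_R\,\ell_i=0 .$$

On a rectangle where $A+B\ge0$, the function $A+B=(A-\min A)+(B+\min A)$ is a sum of two nonnegative terms. On a colliding rectangle it is a sum of two collision terms. So the sum over $i$ consists of at most $4n^{88g}$ terms of these two kinds. Likewise, with $\varepsilon=-\max_R\ell_j>0$, the matrix $1_R(-\ell_j)$ is $\varepsilon1_R$ plus two nonnegative terms. The matrix $1_RM_j$ adds at most $n^g$ more. Move the collision terms to the right side.

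In all three cases Theorem 2.2 applies with $h=200g$, and gives $\tilde E1_R\le n^{-200g}$.

At step $s$ we may take for $R$ the whole current rectangle. Its complement is the disjoint union of two rectangles, each with a side of measure at most $n^{-5g}$. By Proposition 1.8, $\tilde E1_R\ge1-4n^{-5g}-8n^{-d}>1/2$. This is a contradiction. ∎

## 3. LOWER BOUNDS FOR VECTOR FRACTIONAL PROGRAMMING

**3.1. Definition.** As in [3], consider the vector maximization of

$$f(p)=\Big(\sum_iu_{ei}(p)\Big/\sum_iv_{ei}(p)\Big)_{e=1,\dots,N},\qquad p\in\mathscr F, \tag{FP}$$

with denominators positive on $\mathscr F$. Its *attainable set* is $\mathscr T=f(\mathscr F)-R^N_+$.

We call (FP) *polyhedral* if $\mathscr F$ is given by finitely many nonstrict affine inequalities, each $u_{ei}$ is a minimum of finitely many affine functions, and each $v_{ei}$ is a maximum of finitely many affine functions. Its *size* is the total number of these inequalities and affine functions. The coefficients are arbitrary reals.

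Index the objectives by the edges on $\nu$ vertices. Identify a clique with its edge set, and let $G_c$ be the set of edges whose ends have different colours under $c$. Thus $W(K,c)=|K\setminus G_c|$.

**3.2. Lemma.** (Set Separation.) Let polyhedra $A_0,A_1,\dots,A_N$ be given by $m$ inequalities in total, and put $P(G)=A_0\cap\bigcap_{e\in G}A_e$. Let $G$ range over edge sets with $P(G)\ne\emptyset$, and $G'$ over those with $P(G')=\emptyset$. Then for some $0<\varepsilon\le1$ the matrix $|G'\setminus G|-\varepsilon$ has nonnegative rank at most $m+N$.

Proof. Let $A_e$ be given by $s_i\ge0$, $i\in J_e$, and choose $p_G\in P(G)$. By Farkas' lemma there are $\lambda_i(G')\ge0$, vanishing outside $J_0\cup\bigcup_{e\in G'}J_e$, such that $\sum_i\lambda_i(G')s_i\equiv-1$. This is the polyhedral form of the separation used in [3, §3.4].

Put $\Lambda_e(G')=\sum_{i\in J_e}\lambda_i(G')$, and let $C\ge1$ bound all $\Lambda_e(G')$ and all $|s_i(p_G)|$. Define $\tilde s_i(G)=s_i(p_G)+C$ if $i\in J_e$ for an edge $e\notin G$, and $\tilde s_i(G)=s_i(p_G)$ otherwise. Then

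$$C^2|G'\setminus G|-1=\sum_i\tilde s_i(G)\lambda_i(G')+\sum_{e=1}^N C\,1[e\notin G]\,\big(C\,1[e\in G']-\Lambda_e(G')\big).$$

All factors on the right are nonnegative, so $\varepsilon=C^{-2}$ will do. ∎

**3.3. Theorem.** Let (FP) be polyhedral and let $\theta_0<\theta_1$. Suppose that $\theta_0\ge0$ or that all $v_{ei}$ are affine. Let $w^G$ have coordinates $\theta_1$ on $G$ and $\theta_0$ elsewhere. If

$$w^{G_c}\in\mathscr T\ \text{ for all $q$-colourings }c,\qquad w^K\notin\mathscr T\ \text{ for all $k$-cliques }K,$$

then (FP) has size at least $\nu^{\delta q}$. Conversely, some program of size at most $\nu^{q+1}$ has these properties.

Proof. Let $m$ be the size. Introduce variables $r_{ei}\le u_{ei}(p)$ and $t_{ei}\ge v_{ei}(p)$. If all $v_{ei}$ are affine, substitute $t_{ei}=v_{ei}(p)$ instead.

Let $A_0$ be defined by these constraints, by $p\in\mathscr F$, and by $\sum_ir_{ei}\ge\theta_0\sum_it_{ei}$ for all $e$. Let $A_e$ be defined by $\sum_ir_{ei}\ge\theta_1\sum_it_{ei}$. There are at most $m+2N$ inequalities, and $P(G)\neq\emptyset$ exactly when $w^G\in\mathscr T$. Lemma 3.2 gives $\operatorname{rank}_+(W-\varepsilon)\le m+3N$, and Corollary 2.3 gives $m\ge\nu^{\delta q}$.

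For the converse take $f_e=\theta_0+(\theta_1-\theta_0)p_e$ with $0\le p_e\le1$. Impose $\sum_{e\in S}p_e\le\binom{q+1}2-1$ for every $(q+1)$-clique $S$. ∎

The obstruction already occurs for a convex program with a single semidefinite constraint, of the kind going back to Lovász [11]. Take $k=2q$ and $\nu=(4q)^{85}$. Let $Z$ range over the symmetric $\nu\times\nu$ matrices with nonnegative entries and unit diagonal for which $Z-\mathbf 1\mathbf 1^T/q$ is positive semidefinite. Let $\mathscr S$ be the attainable set of the objectives $1-Z_e$.

**3.4. Corollary.** Suppose that a polyhedral program with affine $v_{ei}$ satisfies

$$\mathbf 1+\rho(\mathscr S-\mathbf 1)\subset\mathscr T\subset\mathscr S+\tfrac1{2q}\mathbf 1$$

for some $\rho\ge1$, however large. Then its size is at least $\nu^{\delta q}\ge 2^{\Omega(N^{1/170})}$.

Proof. Take $\theta_0=1-\rho$ and $\theta_1=1$. For a colouring $c$, the matrix indicating equality of colours is feasible by the Cauchy–Schwarz inequality. Hence $w^{G_c}\in\mathscr T$.

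If $w^K\in\mathscr T$, then some feasible $Z$ has $Z_e\le1/k$ on $K$. The entries of the corresponding principal submatrix sum to at most $2k-1$, whereas semidefiniteness requires at least $k^2/q=2k$. So $w^K\notin\mathscr T$, and Theorem 3.3 applies. ∎

We finish with two settings in which dual certificates are used repeatedly.

**3.5. Monotone linear programming circuits.** Such a circuit is a sequence $\varphi_1,\dots,\varphi_s$ of functions of a graph. Each is the indicator of an edge, or a nondecreasing function of two earlier ones, or the value

$$\max\{(a+Cw)^Tp:\ Ap\le b+Bw,\ p\ge0\}.$$

Here $w$ is the vector of earlier values, and the matrices $B,C$ are nonnegative. By linear programming duality the minimization gates of [14] are covered as well. All values are assumed finite on the graphs $K$ and $G_c$. The *size* is $s$ plus the total number of rows and columns of the matrices $A$.

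**3.6. Theorem.** If $\varphi_s(K)>\varphi_s(G_c)$ for all $k$-cliques $K$ and all $q$-colourings $c$, then the circuit has size greater than $\nu^{\delta q}$.

Proof. Put $\ell_j=\varphi_j(G_c)-\varphi_j(K)$. Gates of the first two kinds obey rules (A) and (B).

For a gate of the third kind, let $w$ and $w'$ be its inputs at $K$ and at $G_c$. Let $p=p(K)$ be primal optimal at $w$, and let $\lambda=\lambda(c)$ be dual optimal at $w'$. Then

$$\ell_j=\lambda^T(b+Bw-Ap)+p^T(A^T\lambda-a-Cw')+(C^Tp+B^T\lambda)^T(w'-w).$$

The first two summands give one nonnegative term for each row and each column of $A$. The coordinates of $w'-w$ are the earlier $\ell_i$. Thus rule (C) holds, and Theorem 2.6 applies. ∎

**3.7. Lovász–Schrijver refutations.** Let $u\ne v$ range over vertices, $i\neq j$ over $[k]$, and $a$ over colours. The *clique–colouring inequalities* are

$$\sum_ux_{iu}\ge1,\qquad x_{iu}+x_{ju}\le1,\qquad x_{iu}+x_{jv}\le1+p_{uv},$$

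$$\sum_ar_{ua}\ge1,\qquad r_{ua}+r_{va}+p_{uv}\le2,$$

together with $0\le\xi\le1$ for every variable $\xi$. They have no 0–1 solution, since $k>q$.

A *Lovász–Schrijver refutation*, based on the operator $N$ of [12], is a sequence of affine inequalities $\ell_j\ge0$ ending with $-1\ge0$. Each is one of the given inequalities or satisfies a polynomial identity

$$\ell_j=\lambda+\sum_{i<j}\Lambda_i\ell_i+\sum_\xi\lambda_\xi(\xi^2-\xi).$$

Here $\lambda\ge0$, the $\lambda_\xi$ are real, and each $\Lambda_i$ is a nonnegative combination of the functions $\xi$ and $1-\xi$.

**3.8. Theorem.** Every Lovász–Schrijver refutation of the clique–colouring inequalities contains more than $\nu^{\delta q}$ inequalities, whatever its real coefficients. This remains true if one may also infer any affine inequality implied on 0–1 points by two earlier ones, in particular by Gomory–Chvátal rounding.

Proof. Given $(K,c)$, let the variables $x$ describe an enumeration of the vertices of $K$, let $r$ describe $c$, and let $p$ be the indicator of $G_c$. Every affine function then takes the form $A(K)+B(c)$.

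The only given inequalities that can fail are $x_{iu}+x_{jv}\le1+p_{uv}$. They fail only when $uv$ is a monochromatic edge of $K$. So all given inequalities obey rule (A).

The functions $\xi^2-\xi$ vanish, and each $\Lambda_i$ becomes $U(K)+V(c)$ with $U,V\ge0$. So the Lovász–Schrijver steps obey rule (C), with a constant $M_j$. The additional inferences obey rule (B). Theorem 2.6 completes the proof. ∎

For $k=q+1$ and $\nu=(2k)^{85}$, the system has size polynomial in $\nu$ and the bound is $2^{\Omega(\nu^{1/85})}$.

**3.9. Remark.** The constants have not been optimized. Polyhedrality cannot be dropped from Theorem 3.3, since the small semidefinite program defining $\mathscr S$ separates colourings from cliques. No lower bound is claimed for semidefinite fractional programs or for the semidefinite version of the Lovász–Schrijver system.

## REFERENCES

[1] G. Braun and S. Pokutta: The matching problem has no fully-polynomial size linear programming relaxation schemes. arXiv:1403.6710.

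[2] S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer: Approximate constraint satisfaction requires large LP relaxations. J. ACM *63* (2016).

[3] Tran Quoc Chien: Fenchel-Lagrange duality in vector fractional programming via abstract duality scheme. Kybernetika *22* (1986), 4, 299–319.

[4] S. Dash: Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. Math. Oper. Res. *30* (2005).

[5] J. Forster: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. System Sci. *65* (2002).

[6] A. Garg, M. Göös, P. Kamath and D. Sokolov: Monotone circuit lower bounds from resolution. Theory Comput. *16* (2020).

[7] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman: Rectangles are nonnegative juntas. SIAM J. Comput. *45* (2016).

[8] P. Hrubeš: On ε-sensitive monotone computations. Comput. Complexity *29* (2020).

[9] P. K. Kothari and A. D. Lin: Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

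[10] P. K. Kothari, R. Meka and P. Raghavendra: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proc. STOC 2017.

[11] L. Lovász: On the Shannon capacity of a graph. IEEE Trans. Inform. Theory *25* (1979).

[12] L. Lovász and A. Schrijver: Cones of matrices and set-functions and 0–1 optimization. SIAM J. Optim. *1* (1991).

[13] S. Lovett, R. Meka, I. Mertz, T. Pitassi and J. Zhang: Lifting with sunflowers. Proc. ITCS 2022.

[14] M. de Oliveira Oliveira and P. Pudlák: Representations of monotone Boolean functions by linear programs. ACM Trans. Comput. Theory *11* (2019).

[15] OpenAI: Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[16] T. Pitassi and R. Robere: Lifting Nullstellensatz to monotone span programs over any field. Proc. STOC 2018.

[17] T. Pitassi and N. Segerlind: Exponential lower bounds and integrality gaps for tree-like Lovász–Schrijver procedures. SIAM J. Comput. *41* (2012).

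[18] P. Pudlák: Lower bounds for resolution and cutting plane proofs and monotone computations. J. Symbolic Logic *62* (1997).

[19] A. A. Razborov: Applications of matrix methods to the theory of lower bounds in computational complexity. Combinatorica *10* (1990).

[20] M. Yannakakis: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. *43* (1991).
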